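# On real-time pricing, competition and monopoly fares in ride-hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse a stochastic game between two symmetric ride-hailing platforms that observe both driver queues and quote a fresh fare to each passenger. Drivers arrive at random, have exponential patience, and serve at most one ride. Passengers share a common willingness to pay and take the cheaper quote. For every finite horizon, we show that the subgame perfect outcome is unique under the usual Bertrand refinement and a convention for one borderline case. Whenever both platforms have drivers, their queues differ and the fare is positive, the platform with *fewer* drivers gets the passenger.

We then let the market and the horizon grow, holding fixed the drivers' patience and a positive discount rate. If neither platform's driver supply can cover the whole demand, the average fare converges to the monopoly fare. If each platform's supply strictly exceeds the whole demand, it converges to zero. Monopoly pricing thus prevails throughout the range in which static fares produce an equilibrium cycle, even when nearly half of all drivers go unmatched. In that range we also obtain an explicit surge pricing curve.

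**Keywords:** ride-hailing platforms, two-sided queues, dynamic pricing, stochastic games, Bertrand–Edgeworth competition, tacit collusion

## 1 Introduction

Ride-hailing platforms compute a new fare for every request, and a passenger can compare two apps within seconds. Each platform can also see much of its rival's supply, since the apps display nearby cars. Does competition hold fares down under these conditions?

Walunj, Singhal, Nair and Kavitha [1] study this question for *static* fares, modelling each platform as a queue of impatient drivers. They find that competition benefits passengers. When drivers are moderately abundant, their limiting game has a mixed equilibrium in place of a pure one. Its support is an *equilibrium cycle*, an interval in which myopic platforms undercut each other indefinitely. They list dynamic pricing as a direction for future work.

The cycle itself suggests that platforms will keep changing their fares. But a platform that can do so should also anticipate the effect of each sale on both driver queues. This leads to a nonzero-sum stochastic game on an unbounded two-dimensional state space. We analyse that game for symmetric platforms, observable queues, drivers who serve one ride, and passengers with a common willingness to pay.

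Let ρ be the ratio of one platform's driver arrival rate to the total passenger arrival rate. We obtain three results.

- **A unique equilibrium outcome (Theorem 1).** For all rates and every finite horizon, all *admissible* subgame perfect equilibria have the same outcome. Admissibility excludes dominated low quotes and settles one borderline case. For a given total number of waiting drivers, the fare is nondecreasing in the imbalance between the queues.

- **An explicit surge curve (Theorem 2).** Let 1/2 < ρ < 1, which is the range of the equilibrium cycle. In a large market with a fixed positive discount rate, a substantial imbalance persists for an exponentially long time. We determine the fare in such states up to an exponentially small error.

- **Monopoly fares up to a sharp threshold (Theorem 3).** In the same large-market regime, over a long horizon, the average fare tends to the monopoly fare for every ρ < 1. It tends to zero for every ρ > 1. For comparison, static competition with 1/2 < ρ < 1 yields only a fraction 2(1−ρ) of the monopoly fare.

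The equilibrium is found by backward induction and uses no punishment strategies. The high fares are therefore not one selection from a folk theorem.

Section 2 presents the model, and Section 3 gives two benchmarks. Section 4 states the results, Section 5 compares them with the benchmarks, and Section 6 concludes. Proofs are in the appendices.

### Literature Review

For a single platform, Banerjee, Johari and Riquelme [2] show that dynamic pricing does not improve on the best static price in the large-market limit. Work on ride-hailing competition includes the static queueing game of [1] and simulations in which learning algorithms collude [3]. Price cycles caused by strategic drivers are studied in [4].

The closest work concerns sellers with *fixed stocks*. Dudey [5] considers two sellers facing a sequence of buyers with a common valuation. He shows that the larger seller may let the smaller one sell out first, so as to become a monopolist afterwards. Martínez-de-Albéniz and Talluri [6] extend this to random demand, and describe each stage as a Bertrand game in reservation values. Both this mechanism and this description of a stage are used below. See [7] for a recent and more general treatment of dynamic pricing with fixed capacities.

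For *replenished* stocks, Garcia, Reitzes and Stacchetti [8] study Markov equilibria between hydroelectric generators, with explicit solutions for small reservoirs. Saini [9] computes equilibria of repeated procurement auctions with backlogs. Maskin and Tirole [10] obtain both high prices and price cycles as Markov equilibria of an infinite-horizon game without stocks.

Replenishment changes the fixed-stock problem in two ways. Neither seller ever leaves the market for good, and random arrivals can reverse the sellers' roles. Since the short queue turns out to be the better position, platforms have a reason to fight for it. To our knowledge, the structure and long-run fares of this game have not been determined before. Our main tool is a pair of inequalities that survive backward induction together. We verify them one event at a time, as is customary in the control of queues [11].

## 2 Model and Preliminaries

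### 2.1 Passenger arrivals

Passengers arrive as a Poisson process of rate Λ, and the game ends with the $K$-th passenger. When a passenger arrives, each platform with a waiting driver quotes a fare in $[0,\phi_h]$. Quotes are simultaneous. The passenger takes the lowest quote, tossing a fair coin in a tie. She is lost if neither platform has a driver.

In the notation of [1], the acceptance probability is $f\equiv1$ on $[0,\phi_h]$. This is the price-insensitive boundary case of that model. Direct comparison of quotes replaces its Wardrop split.

### 2.2 Driver behavior

Drivers join each platform as independent Poisson processes of rate η. Each waiting driver abandons at rate β > 0, and a matched driver does not return. Both platforms observe both queues. Each maximizes its expected revenue, discounted at rate $r\ge0$.

### 2.3 Scaling regime

Define

$$\rho=\eta/\Lambda,\qquad N=\Lambda/\beta,\qquad \kappa=r/\beta .$$

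We measure money in units of $\phi_h$ and time in units of $1/\beta$. Passengers then arrive at rate $N$, and drivers join each platform at rate $\rho N$. The abandonment rate is 1, the discount rate is κ, and the highest fare is 1.

Our asymptotic results let $N\to\infty$ with ρ and κ fixed. This describes a large market with given patience and discounting. Equivalently, it is the infinite driver patience regime $\beta\to0$ of [1], with $r/\beta$ held fixed.

### 2.4 Pricing game between platforms

Consider a passenger who finds drivers on both platforms. Suppose that the rest of the game pays $V(a,b)$ to a platform left with $a$ drivers against its rival's $b$. This holds with $V=0$ for the last passenger, and it will follow by induction for the others. In state $(a,b)$, the platform's *reservation fare* is

$$c(a,b)=V(a,b-1)-V(a-1,b),\qquad a,b\ge1. \tag{1}$$

Winning at fare φ, rather than losing, gives it a *surplus* of $\phi-c(a,b)$. The rival's reservation fare is $c(b,a)$. The stage is thus a Bertrand game with these two costs, which may be negative.

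**Definition 1.** A possibly mixed equilibrium of the stage game is *admissible* if:

1. no platform quotes below the smaller of its reservation fare and 1;
2. both platforms quote 0 when neither reservation fare is positive.

A subgame perfect equilibrium is admissible if it is admissible at every stage.

The first condition is the usual exclusion of dominated low quotes in Bertrand games [12, 13]. The second holds automatically when both reservation fares are negative. It only settles the case in which the larger one is exactly zero.

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The next lemma is standard, apart from the floor at zero (proof in Appendix A).

**Lemma 1.** *If the reservation fares satisfy $c_1\le c_2<1$, an admissible stage equilibrium exists. In every such equilibrium the passenger pays $c_2^+$. If $c_1<c_2$ and $c_2>0$, platform 1 wins. Otherwise both platforms quote $c_2^+$.*

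Let $\sigma(a,b)\ge0$ be the expected surplus in this outcome, and put $\sigma(0,b)=0$. A platform's value when a passenger arrives is

$$\mathcal SV(a,b)=\begin{cases}V(a,b-1)+\sigma(a,b),& b\ge1,\\ 1+V(a-1,0),& a\ge1,\ b=0,\\ V(0,0),&a=b=0.\end{cases} \tag{2}$$

Let $(A_t,B_t)$ be the queues in the absence of passengers, and let ξ be an independent exponential time of rate $N$. Put $\mathcal PV(a,b)=\mathbb E_{a,b}[e^{-\kappa\xi}V(A_\xi,B_\xi)]$. As long as Lemma 1 applies, the values with $k$ passengers still to come satisfy

$$V_0=0,\qquad V_{k+1}=\mathcal P\mathcal SV_k. \tag{3}$$

We write $c_k$ for the reservation fares of $V_k$.

## 3 Monopoly and static duopoly

A passenger is served whenever some driver is waiting. The expected number of rides, denoted by $R$, therefore does not depend on the fares. A merged monopolist charges 1 for every ride and collects $R$. It gains nothing from dynamic pricing.

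Next, suppose that the platforms commit to distinct static fares, and let $1/2<\rho<1$. As $N\to\infty$, the cheaper platform serves a long-run fraction ρ of the passengers, and the other serves $1-\rho$. These are the limiting shares of [1] evaluated at $f\equiv1$. Our rule for passenger choice thus leads to the same static game.

The formulas of [1] give the equilibrium cycle $[(1-\rho)/\rho,\,1]$. The mixed equilibrium on this interval has distribution function

$$F(\phi)=\frac{\rho-(1-\rho)/\phi}{2\rho-1}.$$

Indeed, every fare in the interval earns $\phi\,[\rho-(2\rho-1)F(\phi)]=1-\rho$ per passenger, and lower fares earn less. The average fare paid is therefore $2(1-\rho)$.

## 4 Duopoly with real-time pricing

We write a state as $(l,s)$ with $l\ge s$. When $l>s$, we speak of the *long* platform and the *short* platform.

### 4.1 The equilibrium

Our first result requires no scaling (proof in Appendix B).

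**Theorem 1.** *Let $N,\rho>0$, $\kappa\ge0$ and $K\ge1$. An admissible subgame perfect equilibrium exists. All such equilibria have the values (3) and the same distribution of fares and matches.*

*A passenger who finds the state $(l,s)$ with $l\ge1$, and is followed by $k$ others, pays a fare $\phi_k(l,s)$ with these properties.*

1. *$\phi_k(l,0)=1$, and $\phi_k(l,s)=c_k(l,s)^+<1$ for $s\ge1$.*
2. *If $l>s\ge1$ and the fare is positive, the short platform serves her. In all other cases with $s\ge1$, a fair coin decides.*
3. *$\phi_k(l,s)\le\phi_k(l+1,s-1)$ for $s\ge1$.*

The long platform therefore earns money only when its rival has no driver. For each total number of drivers, the zero-fare states, if any, form a band around equal queues. Outside this band, each contested passenger makes the queues more unequal.

### 4.2 Fares in a large market

Let $S_t$ be the queue of a platform that gets every passenger it can serve. It rises at rate $\rho N$ and, when positive, falls at rate $N+S_t$. Let ζ be the arrival time of the first passenger who finds it empty, and let $t_k$ be the arrival time of the $k$-th passenger. Define

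$$x_k(s)=\mathbb E\big[e^{-(1+\kappa)\zeta}\,\mathbf 1\{\zeta\le t_k\}\ \big|\ S_0=s-1\big],\qquad s\ge1. \tag{4}$$

The next result shows that this quantity, which involves one queue and no strategic choices, determines the fare (proof in Appendix C).

**Theorem 2.** *Fix $1/2<\rho<1$, $\kappa>0$ and $\delta,M>0$. There are constants $C,\gamma,k_0>0$ such that the following hold for all $N\ge1$ and all states with $l-s\ge\delta N$ and $l+s\le MN$.*

1. *Whatever the number of passengers to come, the probability that the queues become equal during the game and within time $t$ is at most $C(1+t)e^{-\gamma N}$.*
2. *If $s\ge1$, then $|\phi_k(l,s)-x_k(s)|\le Ce^{-\gamma N}$ for all $k$.*
3. *As $N\to\infty$, uniformly over these states and over $k\ge k_0N$,*

$$\phi_k(l,s)=\Big(1+\frac{s}{(1-\rho)N}\Big)^{-(1+\kappa)}+o(1).$$

In the original units, the limiting fare is

$$\phi_h\Big(1+\frac{\beta s}{\Lambda-\eta}\Big)^{-(1+r/\beta)}.$$

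The theorem can be read as follows.

- If the long platform undercuts, its rival keeps one more driver. Unless that driver abandons, he later takes a passenger who would have paid the long platform the full fare. The discounted value of this loss is $x_k(s)$, and the short platform charges that amount.
- The fare surges as the *shorter* queue empties, although the long platform has many idle drivers. A surge need not indicate a shortage in the market.
- The short platform serves about a share ρ of the passengers, against $1-\rho$ for its rival. The rival cannot outbid it for this position, and can at most split passengers with it at fare zero. In a large market the gap then closes too slowly to be worth the wait.

### 4.3 Long-run fares

Let Π be the expected sum of all fares paid in equilibrium, without discounting. Then $\Pi/R$ is the average fare per ride. Our main result allows the platforms to start with equal, or empty, queues (proof in Appendix D).

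**Theorem 3.** *Fix $\rho,\kappa>0$, and suppose that at most $2N$ drivers are waiting initially. There are constants $C,\gamma>0$, depending only on ρ and κ, such that for all $N,K\ge1$:*

1. *if $\rho\le1/2$, then $R-\Pi\le C\big(N+\sqrt{NK}+K/\sqrt N\big)$;*
2. *if $1/2<\rho<1$, then $R-\Pi\le C\,(N+K/N)$;*
3. *if $\rho>1$, then $\Pi\le C\,(1+Ke^{-\gamma N})$.*

*Consequently, as $N\to\infty$ and $K/N\to\infty$, the average fare tends to the monopoly fare if $\rho<1$, and to zero if $\rho>1$.*

The condition $K/N\to\infty$ says that the horizon is long compared with one driver's patience. In case (2), the long-run average fare is within $O(1/N)$ of the monopoly fare.

## 5 Comparisons

The limiting average fares are as follows.

| Driver–passenger ratio | Monopoly | Static duopoly | Real-time duopoly |
|---|---|---|---|
| $\rho\le1/2$ | $\phi_h$ | $\phi_h$ | $\phi_h$ |
| $1/2<\rho<1$ | $\phi_h$ | $2(1-\rho)\phi_h$ | $\phi_h$ |
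| $\rho>1$ | $\phi_h$ | $0$ | $0$ |

Among these cases, the two duopolies differ exactly where the static game has an equilibrium cycle. At ρ = 0.9, real-time pricing multiplies the average fare by five, although four drivers in nine are never matched. The factor is unbounded as ρ approaches 1.

Dynamic pricing creates no additional rides in this model. Its entire value to the platforms comes from weakening competition. The long platform earns about $1-\rho$ per passenger, which is the security value identified in [1], and the gain goes to the short platform.

## 6 Concluding Remarks

For price-insensitive passengers and $1/2<\rho<1$, the benefit of competition found in [1] disappears in a large market once fares can respond to both queues. The platforms settle into unequal roles, and passengers pay almost the top of the equilibrium cycle.

Several questions remain open. The induction behind Theorem 1 uses symmetry, a common willingness to pay, and the absence of returning drivers. It therefore does not cover the strictly decreasing acceptance functions of [1]. The asymptotic results hold $r/\beta>0$ fixed, and make no claim about undiscounted objectives or about ρ = 1. In the range of the cycle we bound the time spent near equal queues, but do not determine the fares there. Finally, uniqueness is proved for finite horizons, and the infinite-horizon game may have other equilibria.

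## References

[1] T. S. Walunj, S. Singhal, J. Nair, V. Kavitha. On the interplay between pricing, competition and QoS in ride-hailing. arXiv:2308.14496.

[2] S. Banerjee, R. Johari, C. Riquelme. Pricing in ride-sharing platforms: a queueing-theoretic approach. *ACM Conference on Economics and Computation*, 2015.

[3] P. Koirala, F. Laine. Algorithmic collusion in a two-sided market: a rideshare example. arXiv:2405.02835.

[4] C. Yu, H. Ma, A. Wierman. Price cycles in ridesharing platforms. arXiv:2202.07086.

[5] M. Dudey. Dynamic Edgeworth–Bertrand competition. *Quarterly Journal of Economics* 107, 1992.

[6] V. Martínez-de-Albéniz, K. Talluri. Dynamic price competition with fixed capacities. *Management Science* 57, 2011.

[7] J. M. Betancourt, A. Hortaçsu, A. Öry, K. R. Williams. Dynamic price competition with capacity constraints. NBER Working Paper 32673, 2024.

[8] A. Garcia, J. D. Reitzes, E. Stacchetti. Strategic pricing when electricity is storable. *Journal of Regulatory Economics* 20, 2001.

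[9] V. Saini. Endogenous asymmetry in a dynamic procurement auction. *RAND Journal of Economics* 43, 2012.

[10] E. Maskin, J. Tirole. A theory of dynamic oligopoly, II: price competition, kinked demand curves, and Edgeworth cycles. *Econometrica* 56, 1988.

[11] G. Koole. Monotonicity in Markov reward and decision chains: theory and applications. *Foundations and Trends in Stochastic Systems* 1, 2007.

[12] A. Blume. Bertrand without fudge. *Economics Letters* 78, 2003.

[13] N. Kartik. A note on undominated Bertrand equilibria. *Economics Letters* 111, 2011.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

## Appendix A: Proofs related to Section 2

**Proof of Lemma 1.** Put $p=c_2^+$.

*Existence.* If $c_1=c_2$ or $c_2\le0$, it is an admissible equilibrium for both platforms to quote $p$. Otherwise, let platform 1 quote $p$, and let platform 2 randomize uniformly on $[p,p+h]$, where $h=\min(1-p,\,p-c_1)$. This is the construction of [12]. Platform 2 cannot obtain a positive surplus. By quoting $p+y$ with $0\le y\le h$, platform 1 obtains $(p-c_1+y)(1-y/h)\le p-c_1$. Its other quotes are worse.

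*Uniqueness of the outcome.* Let $u$ be the smaller of the upper endpoints of the two supports, and suppose that $u>p$. Each platform can secure a positive surplus by quoting in $(p,u)$. Hence the quotes it uses win with probability bounded away from zero. It follows that both supports end at $u$, and that both platforms have an atom there. Slightly undercutting $u$ is then profitable, a contradiction.

Some platform therefore surely quotes at most $p$. Platform 2 never quotes below $p$. Neither does platform 1, since it could raise such a quote and still win. So the fare is $p$.

If $c_1<c_2$ and $p>0$, platform 1 can secure a surplus arbitrarily close to $p-c_1$, so it must win surely. If $c_1=c_2>0$, both surpluses are zero. Neither platform can then quote above $p$ with positive probability, since its rival could profit. The case $c_2\le0$ is part of Definition 1. ∎

## Appendix B: Proofs related to Section 4.1

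For a bounded function $V$, define $c$ by (1), with the convention $c(a,0)=1$. Call $V$ *regular* if, for all $a\ge b\ge1$,

$$c(a,b)\le c(a+1,b-1), \tag{R1}$$

$$c(b,a)\le c(a,b). \tag{R2}$$

Regularity implies $c\le1$. Each inequality involves $V$ on a single *level*, meaning a set of states with a given total. With $W(a,b)=V(a,b)+V(b,a)$, condition (R2) reads

$$W(a-1,b)\le W(a,b-1). \tag{5}$$

**Lemma 2.** *If $V$ is regular and $c(a,b)<1$ for all $a,b\ge1$, then $\tilde V=\mathcal SV$ is regular, and $\tilde W(2,0)>\tilde W(1,1)$.*

*Proof.* Let $a\ge b\ge1$. By (R2) and Lemma 1, the fare at $(a,b)$ is $c(a,b)^+$, and

$$\sigma(a,b)=\tfrac12c(a,b)^-,\qquad \sigma(b,a)\ge\sigma(a,b). \tag{6}$$

Put $\psi(x)=x+\frac12x^-=\max(x,x/2)$, an increasing function. From (2),

$$\tilde c(a,b)=\psi\big(c(a,b-1)\big)-\sigma(a-1,b). \tag{7}$$

For $b=1$ this equals $1-\sigma(a-1,1)\le1$, which is (R1).

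For $b\ge2$, replace $(a,b)$ by $(a+1,b-1)$ in (7). The first term does not decrease, by (R1) for $V$. Also $\sigma(a,b-1)\le\sigma(a-1,b)$. For $a>b$ this follows from (R1) and the equality in (6). For $a=b$ it is the inequality in (6). Hence $\tilde V$ satisfies (R1).

Next, $\tilde W$ equals the fare plus the expected value of $W$ after the sale. From $(a,b)$, a sale leads to $(a,b-1)$ or $(a-1,b)$. By (5), $W$ is then at most $W(a,b-1)$. From $(a+1,b-1)$, a sale leads to $(a,b-1)$ or, if $b\ge2$, to $(a+1,b-2)$. By (5), $W$ is then at least $W(a,b-1)$. Therefore

$$\tilde W(a+1,b-1)-\tilde W(a,b)\ge c(a+1,b-1)^+-c(a,b)^+\ge0.$$

Together with the symmetry of $\tilde W$, this gives (5) for $\tilde V$. For $a=b=1$ the middle expression is $1-c(1,1)^+>0$. ∎

**Lemma 3.** *Let $V$ be regular, with $W(2,0)>W(1,1)$. Then $\mathcal PV$ is regular, its reservation fares are below 1, and it satisfies (R2) strictly for $a>b$.*

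*Proof.* We first treat single events. In each case, $c'$ denotes the reservation fares of the new function.

*One arrival.* Let $\mathcal AV(a,b)=\frac12[V(a+1,b)+V(a,b+1)]$. Then

$$c'(a,b)=\tfrac12[c(a+1,b)+c(a,b+1)]\le1.$$

For $a\ge b\ge2$, (R1) follows from the inequalities $c(a+1,b)\le c(a+2,b-1)$ and $c(a,b+1)\le c(a+1,b)$. The second is (R1) if $a>b$, and (R2) if $a=b$. For $a>b$, (R2) follows from (R2) at $(a+1,b)$ and at $(a,b+1)$.

*One abandonment.* On level $n\ge1$, let $\mathcal DV(a,b)=[aV(a-1,b)+bV(a,b-1)]/n$. Terms with coefficient zero are omitted throughout. For $a+b=n+1$,

$$n\,c'(a,b)=(a-1)\,c(a-1,b)+(b-1)\,c(a,b-1).$$

Thus $c'\le1$, and (R2) follows term by term for $a>b$. For $a\ge b\ge2$,

$$n\,[c'(a+1,b-1)-c'(a,b)]=(a-1)[c(a,b-1)-c(a-1,b)]+(b-2)[c(a+1,b-2)-c(a,b-1)].$$

The first bracket on the right is nonnegative by (R1) if $a>b$, and by (R2) if $a=b$. The second is nonnegative by (R1). So both $\mathcal A$ and $\mathcal D$ preserve regularity.

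*The whole interval between passengers.* Start from level $n$. By time ξ, some number $j$ of the original drivers have left, and some number $i$ of new drivers are present. The law of $(\xi,i,j)$ depends on the state only through $n$. Given these variables, the departed drivers form a uniformly random subset, and the new drivers are assigned by fair coins. Hence, on level $n$,

$$\mathcal PV=\sum_{j=0}^n\sum_{i\ge0}w_{nij}\,\mathcal D^j\mathcal A^iV,\qquad w_{nij}>0,\quad\sum_{i,j}w_{nij}\le1.$$

Such a combination is regular. The terms with $j=n$ are constant on the level, so the reservation fares are strictly below 1.

For $n\ge2$, the term with $j=n-2$ and $i=0$ has joint value

$$W(2,0)-\big[W(2,0)-W(1,1)\big]\frac{2ab}{n(n-1)}$$

at a state with $a+b=n$. This increases strictly with $|a-b|$, which makes (R2) strict. ∎

**Proof of Theorem 1.** The function $V_0=0$ is regular, with zero reservation fares. By Lemmas 2 and 3, every $V_k$ is well defined and regular, with reservation fares below 1. For $k\ge1$, (R2) is strict when $a>b$.

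Suppose that every admissible equilibrium pays $V_k$ after every history with $k$ passengers to come. At the preceding passenger, a platform that alone has drivers quotes 1. If both have drivers, Lemma 1 determines the outcome. The payoffs one stage earlier are therefore $V_{k+1}$. This proves uniqueness by induction. Playing the stage equilibria of Lemma 1 gives existence.

Statements 1 and 2 follow from Lemma 1 and (R2), noting that the contested fare is zero when $k=0$. Statement 3 follows from (R1). ∎

## Appendix C: Proofs related to Section 4.2

Below, $C$ and γ are positive constants that may change from line to line. They do not depend on $N$, the horizon or the starting state. By enlarging $C$, we may assume that $N$ is large.

The *drift* of a process is the density of its compensator. Equilibrium processes stop when the game ends. We repeatedly use the fact that an expected sum over arriving passengers equals $N$ times the corresponding expected time integral.

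We need two standard estimates (cf. [14]).

**Lemma 4.**

1. *Up to a stopping time, let $X$ have jumps of size at most $A$, jump rate at most $AN$, and drift at most $AN$ in absolute value. Let $y_0<y_1$ and $\alpha>0$. Suppose that $X_0\ge y_1N$, and that the drift is at least $\alpha N$ whenever $y_0N<X\le y_1N$. Then the probability that $X$ falls to $y_0N$ or below by time $t$, and by the stopping time, is at most $C(1+t)e^{-\gamma N}$.*
2. *Let a queue of length $j$ gain drivers at rate $\lambda N$, where $\lambda>1$, and lose them at rate at most $N+j$. For $\theta\in(1/\lambda,1)$, the drift of $\theta^j$ is at most $-\gamma N\theta^j+Ce^{-\gamma N}$.*

*Proof.* For the first part, let $z=\min(1/A,\alpha/A^3)$. If $X$ has drift $\mu$, then $e^{-zX}$ has drift at most $e^{-zX}(-z\mu+z^2A^3N)$. This is nonpositive in the band, and at most $CNe^{-zy_1N}$ above it. Optional stopping gives the claim.

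For the second part, the drift is at most $\theta^{j-1}(1-\theta)[\,j-(\lambda\theta-1)N\,]$. This is at most $-\gamma N\theta^j$ when $j\le(\lambda\theta-1)N/2$. For larger $j$, both $j\theta^j$ and $N\theta^j$ are exponentially small in $N$. ∎

For the rest of this appendix, $1/2<\rho<1$ and $\kappa>0$. Let $U_k(s)$ be the expected discounted number of passengers, among the next $k$, who find $S$ empty when $S_0=s$.

**Lemma 5.** *We have $U_k(s-1)-U_k(s)=x_k(s)$, and for $k\ge1$,*

$$x_k(s)\ge\exp\Big(-\frac{(1+\kappa)s}{(1-\rho)N}\Big)-\frac{s}{(1-\rho)k}. \tag{8}$$

*For each $M$ there are $x_*(M),k_0(M)>0$ such that, for $1\le s\le MN$ and $k\ge k_0(M)N$,*

$$x_k(s)\ge x_*(M),\qquad 1-x_k(s)\le Cs/N. \tag{9}$$

*Uniformly in this range, $x_k(s)=\big(1+s/((1-\rho)N)\big)^{-(1+\kappa)}+o(1)$.*

*Proof.* View a queue of $s$ drivers as a queue of $s-1$ plus one tagged driver, who is used only when no other driver is available. He prevents one passenger from finding the queue empty exactly when $\zeta\le t_k$ and he has not abandoned by time ζ. This gives the identity.

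Start at $S_0=s-1$, set $S_\zeta=-1$, and stop there. Before ζ the drift is $-(1-\rho)N-S$. Hence $\mathbb E\zeta\le s/((1-\rho)N)$. The expected number of passengers up to ζ is $N\,\mathbb E\zeta$. Jensen's and Markov's inequalities now give (8). Then (9) holds with

$$x_*(M)=\tfrac12e^{-(1+\kappa)M/(1-\rho)},\qquad k_0(M)=\frac{M}{(1-\rho)\,x_*(M)}.$$

The process $e^t(S_t+(1-\rho)N)$, stopped at ζ, is a martingale with variance $O(N)$ on bounded time intervals. Evaluate it at $\zeta\wedge T$, where $T=1+\log(1+M/(1-\rho))$. On $\{\zeta>T\}$ it exceeds its initial value by an amount of order $N$. This event thus has vanishing probability, and

$$e^\zeta-1-\frac{s}{(1-\rho)N}\to0$$

in probability, uniformly in $s\le MN$. Since $k_0(M)>\log(1+M/(1-\rho))$, we also have $\mathbb P(\zeta\le t_k)\to1$. ∎

Put $\varepsilon=2\rho-1\in(0,1)$. Let $n$ be the total number of waiting drivers, and $d$ the absolute difference between the queues. The process $n$ does not depend on the strategies. Its drift is $\varepsilon N-n$ when $n\ge1$, and is larger than this when $n=0$.

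By Theorem 1, in equilibrium,

$$\text{drift of }d\ \ge\ N\,\mathbf 1\{\text{an arriving passenger would pay a positive fare}\}-2N\,\mathbf 1\{d=n\}-d. \tag{10}$$

Indeed, when $d\ge1$, driver arrivals and fair coins contribute zero, and abandonments contribute $-d$. A sale at a positive fare raises $d$, unless one queue is empty. When $d=0$, every jump raises $d$.

Let τ be the first time that $d=0$, with $\tau=\infty$ if this does not happen during the game.

**Lemma 6.** *There is $\theta<1$ such that, for all $k$,*

$$V_k(a,b)\ge U_k(b)-C\theta^{a+b}-Ce^{-\gamma N}\qquad\text{for all }a,b, \tag{11}$$

$$V_k(l,s)\le U_k(s)+(N/\kappa)\,\mathbb E e^{-\kappa\tau}\qquad\text{for }l>s. \tag{12}$$

*Proof.* Say that a platform *yields* if it serves passengers only when its rival is empty, at fare 1. Since $\sigma\ge0$, induction on (2) and (3) shows that $V_k$ is at least the value of yielding.

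Under yielding, the rival's queue is $S$. The value of yielding is therefore $U_k(b)$ minus the expected discounted number of passengers who find $n=0$. That number is at most $N\,\mathbb E\int e^{-\kappa t}\theta^{n(t)}dt$. Lemma 4(2) with $\lambda=2\rho$, and Dynkin's formula, give (11).

Up to time τ, the long platform earns money only when its rival is empty. The rival's queue can be coupled to stay at or above $S$, because $S$ loses a driver at every passenger when it can. These earnings are thus worth at most $U_k(s)$. All later earnings are worth at most $(N/\kappa)e^{-\kappa\tau}$. This gives (12). ∎

**Proof of Theorem 2.** Let $\mathcal T(\delta,M)$ be the set of states with $d\ge\delta N$ and $n\le MN$. By enlarging this set, we may assume $\delta\le\varepsilon/2$ and $M\ge2$. Each step holds for all such δ and $M$, and the process starts in $\mathcal T(\delta,M)$.

*Step 1: the gap cannot close in bounded time.* Let $\tau_0$ be the first time that $n$ leaves $(3\delta N/4,\,(M+1)N)$. The drift of $n$ is at least $\varepsilon N/2$ below $\delta N$, and at most $-N$ above $MN$. Lemma 4(1), applied to $n$ and $-n$, gives

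$$\mathbb P(\tau_0\le t)\le C(1+t)e^{-\gamma N}. \tag{13}$$

Fix $T$, and consider $X_t=e^{2t}d(t)$ up to $T\wedge\tau_0$. If $\delta N/4<X\le\delta N/2$, then $d<n$. By (10), $X$ then has drift at least $X>\delta N/4$. Lemma 4(1) and (13) give

$$\mathbb P(\tau\le T)\le C_Te^{-\gamma_TN}. \tag{14}$$

Since $T$ is arbitrary and $\kappa>0$, we have $\mathbb Ee^{-\kappa\tau}\to0$. By Lemma 6,

$$V_k(l,s)=U_k(s)+o(N), \tag{15}$$

uniformly in $k$ and in $(l,s)\in\mathcal T(\delta,M)$.

*Step 2: fares are positive.* Let $s\ge1$ and $m=\lfloor\delta N/4\rfloor$. By (R1),

$$c_k(l,s)\ge\frac1m\sum_{i=0}^{m-1}c_k(l-i,s+i)=\frac{V_k(l,s-1)-V_k(l-m,s+m-1)}m.$$

Both states on the right lie in $\mathcal T(\delta/2,M)$. By (15) and Lemma 5, the right side equals $m^{-1}\sum_{i<m}x_k(s+i)+o(1)$. For large $N$, it is positive whenever $k\ge k_0(M)N$.

*Step 3: the gap persists.* Put $k_0=k_0(M+1)$. Let $t^*$ be the first time at which at most $\lceil k_0N\rceil$ passengers remain to come. Let $\tau_1$ be the earlier of $\tau_0$ and the first time that $d\le\delta N/4$.

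By Step 2 for $\mathcal T(\delta/4,M+1)$, fares are positive before $\tau_1\wedge t^*$. By (10), the drift of $d$ is then at least $N/2$ in the band $\delta N/4<d\le\delta N/2$. Lemma 4(1) and (13) give

$$\mathbb P(\tau_1\le t\wedge t^*)\le C(1+t)e^{-\gamma N}. \tag{16}$$

If $\tau_1>t^*$, the state at $t^*$ lies in $\mathcal T(\delta/4,M+1)$. The remaining passengers arrive within time $2k_0$, except with exponentially small probability. Apply (14) from $t^*$ with $T=2k_0$. Together with (16), this proves statement 1.

*Step 4: the fare.* Statement 1 gives $\mathbb Ee^{-\kappa\tau}\le Ce^{-\gamma N}$. By Lemma 6, the error in (15) is therefore $O(e^{-\gamma N})$. Applying this in $\mathcal T(\delta/2,M)$ to the states $(l,s-1)$ and $(l-1,s)$ gives

$$c_k(l,s)=x_k(s)+O(e^{-\gamma N}).$$

Since $x_k\ge0$, statement 2 follows. Statement 3 follows from Lemma 5 when $s\ge1$, and is immediate when $s=0$. ∎

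## Appendix D: Proofs related to Section 4.3

We keep the conventions of Appendix C. The remaining difficulty is that the platforms might stay near equal queues, quoting zero. They cannot do so for long. Yielding guarantees a revenue of order $N$, and contested sales at positive fares drive the queues apart.

**Lemma 7.** *Let $1/2<\rho<1$ and $\kappa>0$. There are $\delta\in(0,\varepsilon/4]$ and $T,q>0$ with the following property for large $N$. From any state with $n\le2N$, and with at least $k_0(4)N$ passengers to come, the equilibrium reaches $\mathcal T(\delta,3)$ within time $T$ with probability at least $q$.*

*Proof.* Put $x_*=x_*(4)$. For $b\le2N$, Lemma 5 gives

$$U_k(b)\ge U_k(b)-U_k(b+\lfloor N\rfloor)\ge x_*\lfloor N\rfloor.$$

By (11), each platform's value is at least $x_*N/2$. Choose $T>0$ with $e^{-\kappa T}/\kappa\le x_*/4$. Let $J_t$ count the passengers who pay a positive fare by time $t$. Revenue after $T$ is worth at most $x_*N/4$, so

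$$\mathbb EJ_T\ge x_*N/4. \tag{17}$$

Let $\delta\le\varepsilon/4$. Below $2\delta N$, the drift of $n$ is at least $\varepsilon N/2$. The expected time to reach $2\delta N$ is thus at most $4\delta/\varepsilon+o(1)$. By Lemma 4(1), a later fall to $\delta N$ before $T$ has probability $o(1)$. Hence the expected time in $[0,T]$ with $n<\delta N$ is at most $4\delta/\varepsilon+o(1)$.

Let $\tau_2$ be the first time that $d\ge\delta N$. We may assume $\tau_2>0$. Before $\tau_2$, the equality $d=n$ implies $n<\delta N$. Integrating (10) up to $T\wedge\tau_2$ gives

$$\mathbb EJ_{T\wedge\tau_2}\le(1+T+8/\varepsilon)\,\delta N+o(N).$$

Choose δ so small that this is at most $x_*N/8$ for large $N$. By (17),

$$x_*N/8\le\mathbb E[J_T-J_{T\wedge\tau_2}]\le NT\,\mathbb P(\tau_2\le T).$$

Finally, $n$ stays below $3N$ on $[0,T]$ with probability $1-o(1)$, by Lemma 4(1). We can therefore take $q=x_*/(16T)$. ∎

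**Proof of Theorem 3.** We begin with the main case.

*Case (2).* Define a passenger's *shortfall* as 1 minus the fare she pays, and as zero if she is lost. The expected total shortfall is $R-\Pi$.

Take δ from Lemma 7, and define $t^*$ and $\tau_1$ as in Step 3 above, with $M=3$. Passengers after $t^*$ contribute at most $CN$. Divide the time up to $t^*$ into alternating periods. An *unsettled* period lasts until the state enters $\mathcal T(\delta,3)$. A *settled* period then lasts until the corresponding time $\tau_1$. Both kinds are cut off at $t^*$.

An unsettled period starts with $n\le4N+1$. The expected time for $n$ to fall to $2N$ or below is at most $n/N$. From there, an attempt of length $T$ ends the period with probability at least $q$, by Lemma 7. At the end of an attempt, $n$ has mean at most $2N(1+T)$, and the argument can be repeated. Each unsettled period thus has conditional expected length at most $C$, and expected shortfall at most $CN$.

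During a settled period the state lies in $\mathcal T(\delta/4,4)$. By Theorem 2(2) and (9), a passenger's shortfall is at most $Cs/N$. Fares are positive, so $s$ moves as $S$ does. The drift of $s^2$ is at most $2N-2(1-\rho)Ns$, and $s\le2N$ at the start. If the period has length $L$, Dynkin's formula gives

$$\mathbb E\int_0^Ls\,dt\le C(N+\mathbb EL).$$

The period's expected shortfall obeys the same bound.

Let $H=e^{\gamma N/2}$, with γ from (16). Given its start, a settled period either lasts at least $H$ or reaches $t^*$ with probability at least $1/2$. The game has expected duration $K/N$. The expected number of settled periods is therefore at most $2+2K/(NH)$, and there is at most one more unsettled period. Summing,

$$R-\Pi\le CN\Big(1+\frac K{NH}\Big)+\frac{CK}N\le C\Big(N+\frac KN\Big).$$

*Case (1).* Start from $(a,b)$ with $k$ passengers to come, and put $n_0=a+b$. Let $Q$ be the expected discounted number of rides. Let $I$ be the expected discounted number of drivers who join one given platform before $t_k$.

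Every sale uses a driver who arrived earlier, so the rival's expected discounted sales are at most $b+I$. Yielding therefore gives $V_k(a,b)\ge Q-b-I$. Adding the two platforms' bounds shows that the expected discounted shortfall is at most

$$n_0+2I-Q=\mathbb E\big[e^{-\kappa t_k}n(t_k)\big]+(1+\kappa)\,\mathbb E\int_0^{t_k}e^{-\kappa t}n(t)\,dt. \tag{18}$$

The equality is Dynkin's formula for $e^{-\kappa t}n(t)$.

For $\rho\le1/2$, the drift of $n^2$ is at most $2N-n^2$. Hence

$$\mathbb E\big[e^{-\kappa t_k}n(t_k)^2\big]+\mathbb E\int_0^{t_k}e^{-\kappa t}n(t)^2dt\le n_0^2+2N/\kappa.$$

By the Cauchy–Schwarz inequality, (18) is at most $C(n_0+\sqrt N)$.

This bound applies from every time $t<t_K$. Since $1=e^{-\kappa u}+\kappa\int_0^ue^{-\kappa(u-t)}dt$, the undiscounted shortfall satisfies

$$R-\Pi\le CN+C\,\mathbb E\int_0^{t_K}\big(n(t)+\sqrt N\big)\,dt.$$

The same drift bound gives $\mathbb E\int_0^{t_K}n^2dt\le4N^2+2K$. Since $\mathbb Et_K=K/N$, the Cauchy–Schwarz inequality completes this case.

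*Case (3).* Fix $\theta\in(1/\rho,1)$, and put

$$\omega=\sup_{j\ge(\rho\theta-1)N}j\theta^j\le Ce^{-\gamma N},\qquad v(j)=\theta^j+\omega.$$

We claim that $c_k(a,b)\le v(a)+v(b)$ for all $k$. This holds for $k=0$, and for the conventional value $c_k(a,0)=1$.

Assume it for $k$, and let $\tilde c$ be the reservation fares of $\mathcal SV_k$. For $a\ge b\ge1$, (7) gives

$$\tilde c(a,b)\le c_k(a,b-1)^+\le v(a-1)+v(b-1).$$

By (R2), $\tilde c(a,b)\le v(a-1)+v(b-1)$ also holds for $a<b$.

The states $(a,b-1)$ and $(a-1,b)$ differ only in the location of one driver, who survives to time ξ with probability $e^{-\xi}$. Thus

$$c_{k+1}(a,b)=\mathbb E_{a-1,b-1}\big[e^{-(1+\kappa)\xi}\,\tilde c(A_\xi+1,B_\xi+1)\big]\le\mathbb E_{a-1,b-1}\big[e^{-\xi}\big(v(A_\xi)+v(B_\xi)\big)\big].$$

Let $\mathcal G$ be the generator of $A$, and put $w(j)=v(j+1)$. By the choice of ω,

$$(N+1)w(j)-\mathcal Gw(j)-Nv(j)=w(j)+(1-\theta)\theta^j\big[(\rho\theta-1)N-j\big]\ge0.$$

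Dynkin's formula gives $\mathbb E_j[e^{-\xi}v(A_\xi)]\le v(j+1)$, which proves the claim.

Every fare is therefore at most $\theta^a+\theta^b+2\omega$. Apply Lemma 4(2) to each queue with $\lambda=\rho$, and integrate up to $t_K$. This gives $\Pi\le C(1+Ke^{-\gamma N})$.

*The average fare.* Between consecutive passengers, a driver arrives and waits for the next passenger with probability at least $\frac{2\rho}{2\rho+1}\cdot\frac N{N+1}$. Hence $R\ge\gamma K$. Dividing the three bounds by $R$ proves the last assertion. ∎
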